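# On the exponential value of labeled samples in arbitrary exponential families

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation is to be assigned to one of two classes on the basis of $l$ labeled and $u$ unlabeled samples. Castelli and Cover proved that, for $u=\infty$, the probability of error $R(l,u)$ approaches the Bayes risk $R^*$ exponentially fast in $l$, provided that mixtures of the class densities are identifiable. We remove this proviso for every finite-dimensional exponential family, whatever its sample space and sufficient statistic. In a family with $m$ statistics, the mixture determines a list of at most $N(m)$ classifiers, one of which is a Bayes rule. For finite $u$, one rule satisfies $R(l,u)-R^*\le C(e^{-\alpha l}+u^{-1/2})$ at every pair of interior natural parameters, with constants that depend on the true distribution. Under a margin condition the second term becomes $1/u$, an order that cannot in general be improved when $l\le u$. For more than two classes the exponential rate can fail. We characterize exactly when a consistent rule can attain it, in families where no nonconstant linear combination of the statistics is finitely valued. We also prove a two-class bound $C(e^{-\alpha l}+u^{-\gamma})$ for continuous semialgebraic energy models on a cube with compact parameter set, including ReLU networks with bounded weights.

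## 1. Introduction

Unlabeled observations reveal the mixture of the classes, and labeled observations must reveal how that mixture splits. Castelli and Cover (1995) studied the case in which only one split is possible within a known family $\mathcal F$. Infinitely many unlabeled samples then leave only the names of the two components undetermined, and the excess risk decreases exponentially in the number of labels. Their stated goal was to understand $R(l,u)$ with both arguments finite. They anticipated that labeled samples would prove exponentially more valuable than unlabeled ones.

This was confirmed for two known densities with an unknown mixing parameter (Castelli and Cover, 1996) and for Gaussian classes (Ratsaby and Venkatesh, 1995). Later work treats perturbations of an identifiable model (Sinha and Belkin, 2007), cluster assumptions (Rigollet, 2007), and nonparametric mixtures that are assumed to be approximately recovered from unlabeled data (Dan et al., 2018). Efficiencies and minimax rates are known for Gaussian models (O'Neill, 1978; Ţifrea et al., 2023). Mey and Loog (2019) survey the subject.

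Identifiability is a real restriction. For all finite mixtures it amounts to linear independence of the whole family (Yakowitz and Spragins, 1968). For exponential families, the general criterion of Barndorff-Nielsen (1965) asks that the range of the sufficient statistic contain an open set. Binomial, beta and Dirichlet mixtures are not identifiable in general (Teicher, 1963; Ahmad and Al-Hussaini, 1982; Nguyen and Gupta, 2026), and the ambiguity can affect the decision regions. For example,

$$\tfrac12+x=\tfrac12\cdot 1+\tfrac12\cdot 2x=\tfrac14\cdot 2(1-x)+\tfrac34\cdot 2x,\qquad 0<x<1,$$

gives two splits into beta densities, with Bayes thresholds $1/2$ and $1/4$.

This paper proves the anticipated result for two classes in every exponential family. We assume neither identifiability, nor nonsingular Fisher information for the mixture, nor a compact parameter set. No exceptional set of interior parameters is removed. The reason the result holds is that a positive sum of exponentials can be rewritten in essentially finitely many ways, on any set whatever. We derive this from Ax's theorem on transcendence, a theorem on unit equations, and o-minimality.

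The framework is as follows. Let $\nu$ be a $\sigma$-finite measure on a space $\mathcal X$, and let $T:\mathcal X\to\mathbb R^m$ be any measurable map. The known family $\mathcal F$ consists of the densities

$$f_\beta(x)=\frac{e^{\langle\beta,T(x)\rangle}}{\int e^{\langle\beta,T\rangle}\,d\nu},\qquad \beta\in\Theta,$$

where $\Theta\ne\emptyset$ is the interior of the set on which the integral is finite. The closed support $S$ of the law of $T$ does not depend on $\beta$. A continuous function of $T$ vanishes almost everywhere if and only if it vanishes on $S$.

There are $K\ge2$ classes, with unknown probabilities $\eta_i>0$ and unknown densities $f_i=f_{\beta_i}$. A labeled sample $(X,Y)$ has density $h_i(x)=\eta_if_i(x)$ at $(x,i)$. An unlabeled sample has density $f=\sum_ih_i$. All samples are independent, and $u=\infty$ means that $f$ is given. Put

$$p_i(x)=h_i(x)/f(x),\qquad \Delta_i(x)=\max_jp_j(x)-p_i(x).$$

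A classifier $g$ has excess risk $E\,\Delta_{g(X)}(X)$, and it is a Bayes rule when this vanishes. We write $R(l,u)$ for the probability of error of the learning rule under discussion, averaged over its training set.

## 2. What the unlabeled samples determine

We use three known results. "Definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. The definable sets include the zero sets of expressions built from polynomials and $\exp$, and they are closed under Boolean operations and projections.

**(A) Analytic cell decomposition** (van den Dries and Miller, 1994; see also Wilkie, 1996). Every definable subset of $\mathbb R^p\times\mathbb R^m$ is a finite disjoint union of definable cells whose nonempty fibers over $\mathbb R^p$ are connected real analytic submanifolds of $\mathbb R^m$. A definable nowhere dense subset of such a manifold has smaller dimension.

**(B) Ax's theorem** (Ax, 1971). If $y_1,\dots,y_n\in z\mathbb C[[z]]$, $n\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

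**(C) Unit equations** (Evertse and Zannier, 2008). Let $0\ne F\in\mathbb C((z))$. Let $\Gamma$ be a subgroup of $(\mathbb C((z))^*)^K$ containing $(\mathbb C^*)^K$, with quotient of finite rank $r>0$. The solutions in $\Gamma$ of $x_1+\dots+x_K=F$ that have no vanishing subsum lie in at most $K\binom{K+1}{2}^r$ cosets of $(\mathbb C^*)^K$.

The support $S$ may be discrete or very irregular, so we first replace it by finitely many manifolds. The following lemma is a uniform version of a Noetherian property that goes back to Tougeron (1991). An *$n$-term sum* is a function $\sum_{k=1}^nc_ke^{\langle\lambda_k,t\rangle}$ with $c_k\in\mathbb R$ and $\lambda_k\in\mathbb R^m$.

**Lemma 1.** *There is a finite number $s(m,n)$ with the following property. Every set $S\subset\mathbb R^m$ is covered by at most $s(m,n)$ disjoint connected analytic submanifolds $Z_j$ such that every $n$-term sum vanishing on $S$ vanishes on all the $Z_j$.*

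**Proof.** Let $\mathcal E$ be the set of $n$-term sums that vanish on $S$. We prove by induction on $k$ a statement about every definable family of sets $A_a\subset\mathbb R^m$. If $\dim A_a\le k$, then $S\cap A_a$ is covered by disjoint connected analytic submanifolds contained in $A_a$ on which all of $\mathcal E$ vanishes, and their number is bounded independently of $a$ and $S$.

The case $k=-1$ concerns the empty set. For the induction step, (A) divides $A_a$ into boundedly many connected analytic manifolds $C_a$, each belonging to a definable family. If all of $\mathcal E$ vanishes on $C_a$, keep $C_a$. Otherwise choose $\phi\in\mathcal E$ that does not vanish identically on it. Then

$$S\cap C_a\subset C_a\cap\{\phi=0\}.$$

The set on the right is nowhere dense in $C_a$ by the identity theorem, so its dimension is less than $k$. It belongs to a fixed definable family, parametrized by $a$ and by the coefficients and exponents of $\phi$. The induction hypothesis therefore applies to it.

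The lemma is the case $A_a=\mathbb R^m$. □

We next count decompositions along an analytic arc. The use of a dimension defect together with (B) follows a method familiar from the model theory of exponentiation (Zilber, 2002). Put $N_0=K\binom{K+1}{2}^{K^2m}$.

**Lemma 2.** *Let $\gamma:(-1,1)\to\mathbb R^m$ be analytic, and let $U$ be the space of functions $z\mapsto\langle\beta,\gamma(z)-\gamma(0)\rangle$, $\beta\in\mathbb R^m$. For any function $F$, at most $N_0$ tuples $(y_1,\dots,y_K)\in U^K$ satisfy*

$$c_1e^{y_1}+\dots+c_Ke^{y_K}=F\quad\text{for some }c_1,\dots,c_K>0. \tag{1}$$

**Proof.** We may assume that there is a solution, so that $F$ is analytic and positive. Identify analytic functions with their Taylor series at $0$. The field $\mathbb F=\mathbb C(\gamma_1,\dots,\gamma_m,F)$ contains $U$ and has transcendence degree at most $m+1$ over $\mathbb C$.

For a finite-dimensional $\mathbb Q$-subspace $A\subset U$, define

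$$\delta(A)=\dim_{\mathbb Q}A-\operatorname{trdeg}_{\mathbb F}\mathbb F(e^A),\qquad e^A=\{e^a:a\in A\}.$$

Then $\delta(0)=0$. Applying (B) to a basis of $A$ gives

$$\delta(A)\le m. \tag{2}$$

Suppose that a solution of (1) does not lie in $A^K$, and put $A'=A+\sum_i\mathbb Qy_i$. We claim that $\delta(A')\ge\delta(A)+1$.

Choose $q_1,\dots,q_r\in A'$ whose classes form a basis of the free abelian group generated by the $y_i$ in $A'/A$. Thus $r=\dim A'/A$ and

$$y_i=a_i+\sum_kn_{ik}q_k,\qquad a_i\in A,\quad n_i=(n_{ik})_k\in\mathbb Z^r.$$

By (1), the point $(e^{q_1},\dots,e^{q_r})$ is a zero of the Laurent polynomial

$$\sum_ic_ie^{a_i}\zeta_1^{n_{i1}}\cdots\zeta_r^{n_{ir}}-F,$$

whose coefficients lie in $\mathbb F(e^A)$. Some exponent vector $n_i$ is nonzero. The coefficient of the corresponding monomial is a sum of functions $c_je^{a_j}$, so it is positive at $z=0$. The polynomial is therefore nonzero, and the $e^{q_k}$ are algebraically dependent over $\mathbb F(e^A)$.

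Every element of $e^{A'}$ is algebraic over $\mathbb F(e^A,e^{q_1},\dots,e^{q_r})$. Hence, in passing from $A$ to $A'$, the dimension rises by $r$ and the transcendence degree by at most $r-1$. This proves the claim.

Start from $A=0$ and enlarge $A$ in this way as long as possible. By (2) there are at most $m$ steps. At the end $\dim A\le Km$, and every solution lies in $A^K$. If $A=0$ we are done. Otherwise apply (C) to

$$\Gamma=\{(c_1e^{a_1},\dots,c_Ke^{a_K}):c_i\in\mathbb C^*,\ a_i\in A\}.$$

The quotient of $\Gamma$ by $(\mathbb C^*)^K$ has rank at most $K^2m$. No subsum in (1) vanishes, by positivity. Distinct tuples lie in distinct cosets, because $y_i(0)=0$. The bound follows. □

Now take the manifolds $Z_j$ of Lemma 1 with $n=2K$, and let $V\subset\mathbb R^m$ be the span of all their tangent vectors. If $v\in V^\perp$, then $\langle v,t\rangle$ is constant on each $Z_j$. In particular, it takes finitely many values on $S$.

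**Proposition 1.** *Let $F$ be a function on $S$, and consider all representations*

$$F(t)=\sum_{i=1}^Kc_ie^{\langle\beta_i,t\rangle}\quad(t\in S),\qquad c_i>0.$$

*Their right-hand sides agree on every $Z_j$. When each $\beta_i$ is taken modulo $V^\perp$, at most $N_0^m$ tuples $(\beta_1,\dots,\beta_K)$ occur.*

**Proof.** The difference of two right-hand sides is a $2K$-term sum vanishing on $S$. This gives the first assertion.

Choose at most $m$ analytic arcs, each contained in some $Z_j$, whose velocities at $0$ span $V$. Along one such arc $\gamma$, all the representations give the same function. By Lemma 2, the tuple $(\langle\beta_i,\gamma'(0)\rangle)_{i\le K}$ takes at most $N_0$ values. These tuples, taken over all the chosen arcs, determine each $\beta_i$ modulo $V^\perp$. □

## 3. Labeled samples when the mixture is known

Throughout this section $K=2$. A mixture may still have a continuum of splits, as it does in the Bernoulli family. Even so, finitely many classifiers suffice.

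**Theorem 1.** *For every $m$ there is a finite $N(m)$ with the following property. For every exponential family with $m$ statistics and every density $f$, some list of at most $N(m)$ classifiers contains a Bayes rule for each two-class problem with mixture $f$. The rule that selects from this list a classifier with fewest errors on the labeled samples satisfies*

$$R(l,\infty)-R^*\le N(m)\,e^{-l\kappa^2/2},$$

*where $\kappa$ is the least positive excess risk on the list. If there is none, $R(l,\infty)=R^*$.*

**Proof.** Write $h_i=c_ie^{\langle\beta_i,t\rangle}$ as a function of $t=T(x)$. Fix one of the at most $N_0^m$ classes of pairs $(\beta_1,\beta_2)$ in Proposition 1, and fix points $t_j\in Z_j$. On $Z_j$ we have

$$h_i(t)=h_i(t_j)\,\phi_{ij}(t),\qquad \phi_{ij}(t)=e^{\langle\beta_i,t-t_j\rangle}.$$

The functions $\phi_{ij}$ on $Z_j$ depend only on the fixed class. Since $\phi_{1j}(t_j)=\phi_{2j}(t_j)=1$, the two functions are either linearly independent or equal.

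Suppose they are independent. The sum $h_1+h_2$ on $Z_j$ is determined by $f$, by Proposition 1. Hence $h_1$ and $h_2$ are determined on $Z_j$, and so is the Bayes decision. If instead they are equal, one of the two constant decisions is optimal on $Z_j$.

Thus $N(m)=2^{s(m,4)}N_0^m$ classifiers suffice. By Hoeffding's inequality, a classifier with excess risk at least $\kappa$ makes no more training errors than a Bayes rule with probability at most $e^{-l\kappa^2/2}$. A union bound completes the proof. □

The last step is the usual selection from a class reduced by unlabeled data (Balcan and Blum, 2010).

The list can be long. Let $\mathcal X$ consist of $m$ copies of $[-1,1]$ with Lebesgue measure, and let $T_k(x)$ equal $x$ on copy $k$ and $0$ elsewhere. The mixtures $\frac12f_\beta+\frac12f_{-\beta}$, $\beta\in\{-1,1\}^m$, coincide and have different Bayes rules. Hence $N(m)\ge2^m$.

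Castelli and Cover assign equal probability to the two ways of naming the components. The same convention gives an exact exponent when there are more splits. For two problems $\omega,\omega'$ with joint densities $h_i,h_i'$, the Chernoff information is

$$\operatorname{Ch}(\omega,\omega')=-\log\min_{0\le s\le1}\sum_i\int h_i^s\,(h_i')^{1-s}\,d\nu .$$

**Theorem 2.** *Assume that no nonconstant function $\langle v,t\rangle$ on $S$ is finitely valued. Let $f$ be a mixture of two distinct members of $\mathcal F$. Then the set $\Phi$ of two-class problems with $f_1\ne f_2$ and mixture $f$ is finite. The least possible excess risk $\bar e(l)$, averaged over $\Phi$, satisfies*

$$-\lim_{l\to\infty}\frac1l\log\bar e(l)=\min\operatorname{Ch}(\omega,\omega')>0,$$

*where the minimum is over pairs in $\Phi$ with no common Bayes rule.*

**Proof.** By the assumption, $f_\beta$ depends only on $\beta$ modulo $V^\perp$. Proposition 1 therefore leaves finitely many pairs $(f_1,f_2)$, and each pair with $f_1\ne f_2$ determines its weights.

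Let $d_\omega=h_1-h_2$, and let $L_\omega$ be the density of the labeled training set. Minimizing separately at each training set and each test point gives

$$|\Phi|\,\bar e(l)=\iint\min\Big\{\sum_\omega d_\omega^+L_\omega,\ \sum_\omega d_\omega^-L_\omega\Big\}.$$

This lies between the maximum and the sum of the numbers

$$I_{\omega\omega'}=\iint\min\{d_\omega^+L_\omega,\ d_{\omega'}^-L_{\omega'}\}.$$

Put $k_{\omega\omega'}=\int\min\{d_\omega^+,d_{\omega'}^-\}\,d\nu$. If $k_{\omega\omega'}=0$, then $I_{\omega\omega'}=0$. Otherwise, since $|d_\omega|\le f$,

$$k_{\omega\omega'}\int\min\{L_\omega,L_{\omega'}\}\le I_{\omega\omega'}\le\int\min\{L_\omega,L_{\omega'}\}.$$

The last integral has exponent $\operatorname{Ch}(\omega,\omega')$ (Chernoff, 1952). Finally, two problems have no common Bayes rule exactly when $k_{\omega\omega'}+k_{\omega'\omega}>0$. Exchanging the class names always produces such a pair. □

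When $|\Phi|=2$, symmetry gives $s=1/2$, and we recover the Castelli–Cover exponent $-\log\big(2\sqrt{\eta_1\eta_2}\int\sqrt{f_1f_2}\,d\nu\big)$.

## 4. The relative value of labeled and unlabeled samples

We now allow finite $u$ and any $K\ge2$. It is convenient to separate the finitely valued part of the statistic.

Let $D$ be the linear space of all $v$ for which $\langle v,t\rangle$ takes finitely many values on $S$. The projection of $T$ on $D$ divides $\mathcal X$, up to a null set, into finitely many *blocks* $B_1,\dots,B_J$ of positive probability. There is just one block under the assumption of Theorem 2, for example when $S$ is connected. We have $\Theta+D=\Theta$, and the conditional density $f_\beta(\cdot\mid B_j)$ depends only on the projection of $\beta$ on $D^\perp$.

Let $\Omega$ be the set of pairs $\omega=(w,\boldsymbol\beta)$ such that $w=(w_{ij})$ is a probability vector with $KJ$ positive entries and $\boldsymbol\beta\in(\Theta\cap D^\perp)^K$. It is an open subset of a Euclidean affine space. Associate with $\omega$ the joint density

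$$h_i^\omega(x)=\sum_jw_{ij}\,f_{\beta_i}(x\mid B_j). \tag{3}$$

This model contains the model of Section 1, and it equals that model when $J=1$.

Let $\Phi(\omega)$ be the set of points of $\Omega$ having the same mixture as $\omega$. Then

$$\boldsymbol\beta\text{ takes finitely many values on }\Phi(\omega). \tag{4}$$

To see this, apply Proposition 1 to the statistic $(T,\mathbf 1_{B_1},\dots,\mathbf 1_{B_J})$. If two representations belong to the same class, each $\langle\beta_i-\beta_i',T\rangle$ is finitely valued. Hence $\beta_i-\beta_i'\in D\cap D^\perp=\{0\}$.

The remaining ambiguity is linear. Put

$$\mathcal N=\Big\{a\in\mathbb R^{KJ}:\ \sum_{i,j}a_{ij}f_{\beta_i}(\cdot\mid B_j)=0\ \text{a.e.}\Big\}.$$

For small $a\in\mathcal N$, the *reweighting* $\omega+a=(w+a,\boldsymbol\beta)$ belongs to $\Phi(\omega)$. Call $\omega$ *rigid* if it has a Bayes rule in common with $\omega+a$ for each sufficiently small $a\in\mathcal N$.

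If the $K$ class densities are linearly independent on each block, then $\mathcal N=0$ and $\omega$ is rigid.

**Lemma 3.** *Every two-class problem is rigid. If $\omega$ is rigid, then for all sufficiently small $a\in\mathcal N$,*

$$\Delta_i^\omega\le2\Delta_i^{\omega+a}\quad\text{a.e., for every }i. \tag{5}$$

**Proof.** Let $K=2$. If the two conditional densities on $B_j$ differ, they are linearly independent, and $a_{1j}=a_{2j}=0$. If they coincide, the decision on $B_j$ is given by the sign of $w_{1j}-w_{2j}$. A nonzero sign survives a small change, while in a tie both decisions are optimal for $\omega$. Thus $\omega$ is rigid.

For (5), let $g$ be a common Bayes rule of $\omega$ and $\omega+2a$. The posterior probabilities are affine in $a$, because the mixture is fixed. Hence, almost everywhere,

$$\Delta_i^{\omega+a}\ge p_g^{\omega+a}-p_i^{\omega+a}=\tfrac12\Delta_i^\omega+\tfrac12\Delta_i^{\omega+2a}\ge\tfrac12\Delta_i^\omega .\qquad\square$$

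To compare mixtures, let $\Psi(\omega)$ be the characteristic function of $T$ under the mixture. We regard it as an element of the real Hilbert space $H$ of complex functions that are square integrable for the standard Gaussian measure on $\mathbb R^m$. The mixture density is a function of $T$, so the level sets of $\Psi$ are the sets $\Phi(\omega)$.

The map $\beta\mapsto e^{\langle\beta,T\rangle}$ is analytic from $\Theta$ to $L^1(\nu)$, so $\Psi$ is analytic. For fixed $\boldsymbol\beta$ it extends to a linear function of $w$, with kernel $\mathcal N$.

The derivative of $\Psi$ may be singular. The next lemma lets us estimate $\boldsymbol\beta$ at the parametric rate in spite of this.

**Lemma 4.** *There are compact sets $M_1,M_2,\dots$ with union $\Omega$, and constants $C_k$, such that*

$$|\boldsymbol\beta'-\boldsymbol\beta''|\le C_k\|\Psi(\omega')-\Psi(\omega'')\|\qquad(\omega',\omega''\in M_k). \tag{6}$$

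**Proof.** We show, by induction on dimension, that every connected analytic submanifold $M\subset\Omega$ is a countable union of such sets. Dimension zero is trivial.

Let $r$ be the maximal rank of $d\Psi$ on $M$. Choose a bounded linear map $\Lambda:H\to\mathbb R^r$ such that $\Lambda\Psi$ has rank $r$ somewhere on $M$.

In each connected chart, the points where $\Lambda\Psi$ has smaller rank are zeros of an analytic function $\phi\not\equiv0$. Each zero of $\phi$ lies on one of the hypersurfaces $\{\partial^\mu\phi=0,\ \nabla\partial^\mu\phi\ne0\}$, where $\mu$ is a multi-index. These hypersurfaces have countably many components, to which the induction hypothesis applies.

Near any other point of $M$, choose coordinates $(y,z)$ ranging over a box, with $y=\Lambda\Psi$. Since $r$ is maximal, $d\Psi$ and $d(\Lambda\Psi)$ have the same kernel there. Thus $\Psi$ does not depend on $z$. By (4), the continuous function $\boldsymbol\beta$ is finitely valued on each connected slice $y=\text{const}$, so it does not depend on $z$ either. On a smaller closed box it is a Lipschitz function of $y$, which gives (6). Countably many such boxes cover these points. □

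We say that the *margin condition* holds if

$$\psi(\varepsilon):=\sum_iE\Big[(1+|T|)\,\mathbf 1\{0<\Delta_i\le\varepsilon(1+|T|)\}\Big]=O(\varepsilon). \tag{7}$$

The function $\psi$ is always bounded. For bounded $T$, (7) is the usual margin condition with exponent one. For two classes and bounded $T$, it holds whenever $\log(h_1/h_2)(X)$ has a bounded density near zero.

**Theorem 3.** *For every exponential family and every $K\ge2$ there is a learning rule with the following property. For each rigid $\omega\in\Omega$, and in particular for every two-class problem, there are constants $C,\alpha>0$ such that*

$$R(l,u)-R^*\le C\big(e^{-\alpha l}+u^{-1/2}\big)\qquad(l\ge0,\ 1\le u\le\infty).$$

*If $\omega$ also satisfies (7), then*

$$R(l,u)-R^*\le C\big(e^{-\alpha l}+u^{-1}\big).$$

*The constants depend on $\omega$. The rule does not.*

**Proof.** *A preliminary estimate.* Under (3), a labeled sample follows an exponential family. Its statistics are the indicators $\mathbf 1\{Y=i,X\in B_j\}$, with one omitted, together with the projections of $\mathbf 1\{Y=i\}T(X)$ on $D^\perp$. This family is minimal, by the definition of $D$. Its mean map is therefore a homeomorphism from $\Omega$ onto an open set (Brown, 1986).

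Let $\tilde\omega$ be the preimage of the empirical mean of these statistics, or a fixed point of $\Omega$ if there is no preimage. The statistics have exponential moments. By Chernoff's bound, for each $\rho>0$ there are $C,\alpha>0$ with

$$\Pr\{|\tilde\omega-\omega|>\rho\}\le Ce^{-\alpha l}. \tag{8}$$

*The rule.* Let $3\le u<\infty$, and let $\hat\Psi$ be the empirical characteristic function of $T$ on the unlabeled samples. Put

$$\mathcal C=\{\omega'\in\Omega:\|\Psi(\omega')-\hat\Psi\|\le u^{-1/4}\},\qquad r_u=1/\log u .$$

**Stage 1.** Choose $\bar\omega=(\bar w,\bar{\boldsymbol\beta})\in\mathcal C$ with $|\bar\omega-\tilde\omega|\le2\operatorname{dist}(\tilde\omega,\mathcal C)$.

**Stage 2.** Find the least $k$ such that $M_k\cap\mathcal C$ contains a point with $|\boldsymbol\beta'-\bar{\boldsymbol\beta}|\le r_u$. Minimize $\|\Psi(\cdot)-\hat\Psi\|$ over $M_k$, and let $\hat{\boldsymbol\beta}$ be the second component of a minimizer.

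**Stage 3.** Let $\hat w$ minimize $\|\Psi(w',\hat{\boldsymbol\beta})-\hat\Psi\|$ over probability vectors $w'$ with $|w'-\bar w|\le r_u$. Output a Bayes rule $\hat g$ of $\hat\omega=(\hat w,\hat{\boldsymbol\beta})$.

All choices are made measurably. If a stage cannot be performed, or if $u<3$, output class 1. For $u=\infty$, take $\mathcal C=\Phi(\omega)$, which is known, and output a Bayes rule of $\bar\omega$.

*The good event.* Fix a rigid $\omega=(w,\boldsymbol\beta)$. Choose $\rho>0$ so small that:

- the closed ball $Q$ of radius $5\rho$ about $\omega$ lies in $\Omega$;
- every point of $\Phi(\omega)\cap Q$ has second component $\boldsymbol\beta$, as (4) allows;
- (5) holds whenever $a\in\mathcal N$ and $|a|\le5\rho$.

If $u=\infty$ and $|\tilde\omega-\omega|\le\rho$, then $|\bar\omega-\omega|\le3\rho$. So $\bar\omega$ is a reweighting satisfying (5), and its Bayes rule is optimal for $\omega$. This case now follows from (8).

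For finite $u$, put $\xi=\|\hat\Psi-\Psi(\omega)\|$. Since $\hat\Psi$ is an average of independent unit vectors of $H$, we have $E\xi^2\le1/u$. The bounded differences inequality gives

$$\Pr\{\xi>u^{-1/4}\}\le\exp\{-(u^{1/4}-1)^2/2\}\le C/u .$$

Hence the event

$$\mathcal G=\{|\tilde\omega-\omega|\le\rho,\ \xi\le u^{-1/4}\}$$

fails with probability at most $C(e^{-\alpha l}+1/u)$. From now on we work on $\mathcal G$. We also assume that $u$ exceeds a constant depending only on $\omega$, since smaller $u$ are covered by increasing $C$.

*Analysis of Stage 1.* Since $\omega\in\mathcal C$, we have $|\bar\omega-\omega|\le3\rho$ and $\|\Psi(\bar\omega)-\Psi(\omega)\|\le2u^{-1/4}$.

The Łojasiewicz inequality states that, on a compact set, the distance to the zero set of a real analytic function is at most a constant times a positive power of the absolute value of the function (Bierstone and Milman, 1988). Apply it on $Q$ to $\|\Psi(\cdot)-\Psi(\omega)\|^2$. We obtain $c>0$ and a point $\omega^1\in\Phi(\omega)$ with

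$$|\bar\omega-\omega^1|\le Cu^{-c}\le r_u\le\rho .$$

This point lies in $Q$, so it has the form $(w^1,\boldsymbol\beta)$. Therefore

$$|\bar{\boldsymbol\beta}-\boldsymbol\beta|\le r_u,\qquad|\bar w-w^1|\le r_u. \tag{9}$$

*Analysis of Stage 2.* Let $k^*$ be the least index such that $M_{k^*}$ contains a point $\omega^2\in\Phi(\omega)$ with second component $\boldsymbol\beta$. This index depends only on $\omega$. By (9), $\omega^2$ qualifies in Stage 2.

For each $k<k^*$, the continuous function

$$\omega'\mapsto\|\Psi(\omega')-\Psi(\omega)\|+|\boldsymbol\beta'-\boldsymbol\beta|$$

is bounded away from zero on $M_k$. At a qualifying point it is at most $2u^{-1/4}+2r_u$. For large $u$, Stage 2 therefore selects $k^*$.

The minimizer in Stage 2 has residual at most $\xi$, because $\omega^2$ has residual $\xi$. Applying (6) to these two points gives

$$|\hat{\boldsymbol\beta}-\boldsymbol\beta|\le2C_{k^*}\xi. \tag{10}$$

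*Analysis of Stage 3.* Near $\boldsymbol\beta$, the map $\Psi(w',\cdot)$ is Lipschitz, uniformly over probability vectors $w'$. The vector $w^1$ is feasible by (9), and its residual is at most $C\xi$ by (10). The same bound then holds for $\hat w$. A second use of (10) gives

$$\|\Psi(\hat w,\boldsymbol\beta)-\Psi(w,\boldsymbol\beta)\|\le C\xi .$$

The map $\Psi(\cdot,\boldsymbol\beta)$ is linear on a finite-dimensional space and has kernel $\mathcal N$. So there is $a\in\mathcal N$ with

$$|\hat\omega-(\omega+a)|\le C\xi. \tag{11}$$

Both $\hat\omega$ and $\omega+a$ are within $3\rho+r_u+C\xi\le5\rho$ of $\omega$.

*The risk.* On $Q$, the gradient of $\log h_i^{\omega'}(x)$ with respect to $\omega'$ is bounded by $C(1+|T(x)|)$. The same is then true of the gradient of $p_i^{\omega'}(x)$. If $\hat g(x)=i$, then $\Delta_i^{\hat\omega}(x)=0$, and (5) and (11) give, almost everywhere,

$$\Delta_i^\omega(x)\le2\Delta_i^{\omega+a}(x)\le C\xi\,(1+|T(x)|).$$

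On $\mathcal G$, the excess risk of $\hat g$ is thus at most $C\xi\,\psi(C\xi)$. This is always $O(\xi)$, and it is $O(\xi^2)$ under (7). Take expectations, use $E\xi^2\le1/u$, and add the probability that $\mathcal G$ fails. □

**Interpretation.** The labels enter only in Stage 1, where they must locate the truth to a fixed accuracy $\rho$. Failure to do so is a large deviation. All further accuracy comes from the unlabeled samples. Stage 2 is a selection step of Hodges type. The resulting gap between pointwise and uniform rates is familiar in mixture estimation (Heinrich and Kahn, 2018).

We now show that neither the rigidity hypothesis nor the order $1/u$ can be improved.

**Theorem 4.**

*(a) Let $\omega$ be nonrigid and let $u=\infty$. If a rule has excess risk tending to zero at every reweighting of $\omega$, then at $\omega$ it satisfies*

$$\lim_{l\to\infty}\frac1l\log\big(R(l,\infty)-R^*\big)=0 .$$

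*(b) Let $K=2$ and fix $f_1,f_2$. Suppose that, under $f_2$, the variable $W=\log(f_1/f_2)(X)$ has a density bounded below by a positive constant on a bounded interval $I$. Take any rule and any sequence of finite pairs $(l,u)$ with $l+u\to\infty$. Then, for almost every value of $\tau=\log(\eta_2/\eta_1)$ in $I$,*

$$\limsup\ (l+u)\big(R(l,u)-R^*\big)>0 .$$

**Proof.** (a) There are arbitrarily small $a\in\mathcal N$ such that $\omega$ and $\omega+a$ have no common Bayes rule. For such an $a$,

$$\kappa=E\min_i\big(\Delta_i^\omega+\Delta_i^{\omega+a}\big)>0,$$

and the two excess risks of any classifier add up to at least $\kappa$.

Let $A_l$ be the event that the output classifier has excess risk at most $\kappa/2$ under $\omega+a$. By consistency, $\Pr_{\omega+a}(A_l)\to1$. The converse part of Stein's lemma gives

$$\liminf_l\frac1l\log\Pr\nolimits_\omega(A_l)\ge-\mathrm{KL}(w+a\,\|\,w).$$

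On $A_l$, the excess risk under $\omega$ is at least $\kappa/2$. Now let $a\to0$.

(b) Put $n=l+u$. Suppose that $n(R-R^*)\to0$ on a set of values of $\tau$ of positive measure. By Egorov's theorem, the convergence is uniform on a subset $I_0$ of positive measure. By Steinhaus's theorem, $I_0-I_0$ contains a neighborhood of zero. For all large $n$ there are therefore $\tau,\tau'\in I_0$ with $\tau'-\tau=n^{-1/2}$.

Consider the points $x$ for which $W(x)$ lies in the middle third of $(\tau,\tau')$. They have $f_2$-probability at least $cn^{-1/2}$. At each of them the two Bayes decisions differ, and $|h_1-h_2|\ge cn^{-1/2}f_2$ in both problems. So the two excess risks of every classifier add up to at least $c^2/n$.

The divergence between the two laws of the training set is at most that of $n$ fully labeled samples, which is $O(n(\tau'-\tau)^2)=O(1)$. The overlap of the two laws is thus bounded below. It follows that the two expected excess risks add up to at least $c'/n$, contradicting uniform convergence. □

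For $u=\infty$, the rule of Theorem 3 is consistent throughout $\Omega$, since $|\bar\omega-\omega|\le3|\tilde\omega-\omega|$. Thus *a rule consistent on $\Omega$ can have an exponential rate at $\omega$ if and only if $\omega$ is rigid.* When there is one block, this is a statement about the original model.

Nonrigid problems already occur with three classes. Take the beta densities $1$, $2x$ and $2(1-x)$, with probabilities $1-2s$, $s$ and $s$, where $1/4<s<1/3$. The mixture is uniform for every $s$, but the decision boundary $x=(1-2s)/(2s)$ moves with $s$.

## 5. Families with unknown features

In an exponential family the features $T$ are fixed. A similar conclusion holds when they must also be learned, provided that the logarithm of the density is semialgebraic. This covers ReLU networks of any fixed architecture in which all weights are unknown and bounded. Identifiability can fail here too, since $h_1+h_2=\max(h_1,h_2)+\min(h_1,h_2)$.

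**Theorem 5.** *Let $\Theta$ be a compact semialgebraic set, and let $G$ be a continuous semialgebraic function on $\Theta\times[0,1]^d$. Let $\mathcal F$ consist of the Lebesgue densities proportional to $e^{G(\beta,\cdot)}$. There is a rule such that every two-class problem in $\mathcal F$ satisfies*

$$R(l,u)-R^*\le C\big(e^{-\alpha l}+u^{-\gamma}\big)\qquad(1\le l,u<\infty),$$

*with positive constants $C,\alpha,\gamma$ depending on the problem.*

**Proof.** Write $h_i=\exp\{c_i+G(\beta_i,\cdot)\}$ and $\omega=(c_1,\beta_1,c_2,\beta_2)$. We allow unnormalized pairs. Put $b=h_1-h_2$.

*Local stability.* We claim that there is $\varepsilon>0$ with the following property. If $h_1'+h_2'=h_1+h_2$ and $\max_i\sup|h_i'-h_i|\le\varepsilon$, then

$$b'/b\ge1/2\quad\text{almost everywhere on }\{b\ne0\}. \tag{12}$$

A semialgebraic function is analytic outside a semialgebraic set of smaller dimension. Up to a null set, the cube is therefore a finite union of connected open sets $O$ of two kinds. On the first kind, $\log(h_1/h_2)$ is constant. On the second, it is analytic, nonconstant and nowhere zero.

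On a set of the first kind, $b$ is identically zero or bounded away from zero, so (12) holds for small $\varepsilon$.

Let $O$ be of the second kind. Near each point $x_0$ of a dense subset of $O$, the logarithms of $h_1,h_2,h_1',h_2'$ are all analytic. Pairwise nonproportional functions among these four are then linearly independent near $x_0$.

To see this, subtract from their logarithms the values at $x_0$, and restrict to a line through $x_0$ on which they remain distinct. We obtain distinct algebraic power series $y_i\in z\mathbb C[[z]]$. Let $q_1,\dots,q_n$ be a basis of the additive group they generate. The $q_k$ are algebraic over $\mathbb C(z)$, so (B) shows that the $e^{q_k}$ are algebraically independent. The $e^{y_i}$ are distinct Laurent monomials in them, and hence linearly independent.

Since $h_1$ and $h_2$ are not proportional near $x_0$, the identity $h_1+h_2=h_1'+h_2'$ forces $\{h_1',h_2'\}=\{h_1,h_2\}$ there. By continuity, $|b'|=|b|>0$ on $O$. Thus $b'/b$ is identically $1$ or identically $-1$ on $O$, and a small $\varepsilon$ excludes $-1$. This proves (12).

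*The rule.* For a signed measure, let $\|\cdot\|_\square$ be the supremum of its absolute values on axis-parallel boxes. Let $\hat F$ be the empirical measure of the unlabeled samples, and let $\hat H_i=l^{-1}\sum_k\mathbf 1\{Y_k=i\}\delta_{X_k}$. Among the parameters with

$$\|h_1'+h_2'-\hat F\|_\square\le u^{-1/4},$$

choose $\hat\omega$ to minimize $\max_i\|h_i'-\hat H_i\|_\square$ to within $1/u$. Classify by the sign of $\hat b=\hat h_1-\hat h_2$. If no parameter is feasible, output class 1.

*The risk.* Fix a small $\rho>0$, and assume as before that $u$ is large. By the Vapnik–Chervonenkis inequality, outside an event of probability $C(e^{-\alpha l}+1/u)$, the true parameter is feasible and has objective at most $\rho$. Then

$$\max_i\|\hat h_i-h_i\|_\square\le3\rho,\qquad\|\hat h_1+\hat h_2-f\|_\square\le2u^{-1/4}. \tag{13}$$

If $6\rho<\min(\eta_1,\eta_2)$, the total masses of the $\hat h_i$ are bounded above and below. So $\hat\omega$ and $\omega$ lie in a compact semialgebraic set $Q$ that does not depend on $\rho$.

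We now use the subanalytic form of the Łojasiewicz inequality (Bierstone and Milman, 1988). If $\phi_1,\phi_2$ are continuous subanalytic functions on a compact subanalytic set, and $\phi_1$ vanishes wherever $\phi_2$ does, then $|\phi_1|\le C|\phi_2|^c$ for some $C,c>0$.

First, it shows that $h_i$ is Hölder continuous in $(\omega,x)$ on $Q\times[0,1]^d$. Integrating over a small box at a point of maximum modulus, we see that the supremum norms of the differences in (13) are bounded by $C\|\cdot\|_\square^c$.

Second, apply it on $Q$ to the function $\omega'\mapsto\sup|h_1'+h_2'-f|$ and the distance to its zero set. Together with (13) and Hölder continuity, this gives $\gamma>0$ and $\omega'\in Q$ such that

$$h_1'+h_2'=f,\qquad\max_i\sup|h_i'-\hat h_i|\le Cu^{-\gamma}.$$

For small $\rho$ and large $u$, we also have $\max_i\sup|h_i'-h_i|\le C\rho^c+Cu^{-\gamma}\le\varepsilon$. Thus (12) applies. At almost every point where the output decision is not optimal,

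$$|b|\le2|b'|\le2|b'-\hat b|\le Cu^{-\gamma}.$$

Integrate this bound and add the probability of the exceptional event. □

## 6. Discussion and conclusions

Identifiability gives a unique split of the mixture, but an exponential rate requires much less. In every exponential family, the mixture reduces a two-class problem to a choice among finitely many classifiers. With finitely many unlabeled samples, and under the margin condition,

$$R(l,u)-R^*\le C\big(e^{-\alpha l}+1/u\big).$$

An excess risk $\varepsilon$ is therefore reached with $O(\log(1/\varepsilon))$ labeled samples and $O(1/\varepsilon)$ unlabeled ones. In the setting of Theorem 4(b), no rule has excess risk $o(1/(l+u))$ except on a null set of mixing parameters, even if every sample is labeled. In this sense all but logarithmically many labels can be discarded without changing the order of the risk.

With more classes, the exponential rate can fail only through a linear relation among the true class densities on a block. Outside the families treated here, it can fail even for two classes and an analytic parametrization. For example, the pairs

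$$h_1(x)=\tfrac12\big(\eta+\tfrac x4\big),\qquad h_2(x)=\tfrac12\big(1-\eta-\tfrac x4\big),\qquad |x|\le1,\quad \tfrac38<\eta<\tfrac58,$$

come from the family of linear densities. They all have the same mixture, and their Bayes thresholds move with $\eta$. The proof of Theorem 4(a) applies to them.

The upper bounds are pointwise, as in the theorem of Castelli and Cover, and their constants can deteriorate near degenerate problems. The rules are not claimed to be computationally efficient. The exponent in Theorem 2 is optimal, whereas those in Theorems 3 and 5 are only shown to be positive. We have not determined the true growth of $N(m)$.

## References

Ahmad, K.E. and E.K. Al-Hussaini (1982). Remarks on the non-identifiability of mixtures of distributions. *Ann. Inst. Statist. Math.* 34, 543–544.

Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93, 252–268.

Balcan, M.-F. and A. Blum (2010). A discriminative model for semi-supervised learning. *J. ACM* 57 (3).

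Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *J. Math. Anal. Appl.* 12, 115–121.

Bierstone, E. and P.D. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5–42.

Brown, L.D. (1986). *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics, Hayward, CA.

Castelli, V. and T.M. Cover (1995). On the exponential value of labeled samples. *Pattern Recognition Letters* 16, 105–111.

Castelli, V. and T.M. Cover (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inform. Theory* 42, 2102–2117.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 493–507.

Dan, C., L. Leqi, B. Aragam, P. Ravikumar and E.P. Xing (2018). Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073.

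van den Dries, L. and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 19–56.

Evertse, J.-H. and U. Zannier (2008). Linear equations with unknowns from a multiplicative group in a function field. *Acta Arith.* 133, 159–170. arXiv:math/0401231.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

Mey, A. and M. Loog (2019). Improvability through semi-supervised learning: a survey of theoretical results. arXiv:1908.09574.

Nguyen, H.D. and M. Gupta (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

O'Neill, T.J. (1978). Normal discrimination with unclassified observations. *J. Amer. Statist. Assoc.* 73, 821–826.

Ratsaby, J. and S.S. Venkatesh (1995). Learning from a mixture of labeled and unlabeled examples with parametric side information. *Proc. 8th Conf. on Computational Learning Theory*, 412–417.

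Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *J. Mach. Learn. Res.* 8, 1369–1392.

Sinha, K. and M. Belkin (2007). The value of labeled and unlabeled examples when the model is imperfect. *Advances in Neural Information Processing Systems* 20.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1265–1269.

Ţifrea, A., G. Yüce, A. Sanyal and F. Yang (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557.

Tougeron, J.-C. (1991). Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Ann. Inst. Fourier* 41, 823–840.

Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.

Yakowitz, S.J. and J.D. Spragins (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 209–214.

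Zilber, B. (2002). Exponential sums equations and the Schanuel conjecture. *J. London Math. Soc.* 65, 27–44.
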